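# Estimating Corpus Size via Phrase Queries: A Tight Exponent

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask what it costs to learn the absolute size of a search engine's corpus when the ranking is arbitrary, no random documents are available, and no query pools can be trusted to be uncorrelated. Queries are Boolean combinations of phrases, and the cost is the total number of phrases submitted.

Suppose the corpus has at most $N$ documents of length at most $L$ over a fixed alphabet of $\sigma$ letters, and each document contains some $\ell$-letter phrase found in no other. Let $\Delta=\sigma^\ell/N$. For every fixed $\epsilon$ we estimate the size to within $\epsilon N$ at cost $\exp O(\sqrt{\log L\log\Delta}+\log L)$. This is $N^{o(1)}$ when $\ell=O(\log N)$ and $L=N^{o(1)}$.

We also prove a matching lower bound. If $\log\ell\ll\log L\ll\min(\log N,\log\Delta)$ and each query returns at most $L$ results, the logarithm of the optimal cost is
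$$(1+o(1))\min\{\log N,\ 2\sqrt{\log L\log\Delta}\}.$$

**Categories and Subject Descriptors:** H.3.3 [Information Storage and Retrieval]: Information Search and Retrieval

**General Terms:** Algorithms, Measurement, Theory

**Keywords:** Corpus size, query pools, phrase queries, lower bounds

## 1. INTRODUCTION

A search engine shows an outsider only the top few results of each query. Whether this suffices to count its documents is one of the oldest questions in web measurement.

Broder et al. [7] showed how to count the documents that match a query pool of known size. To pass from that count to the whole corpus, they need either a uniform sample of documents or a second pool that is uncorrelated with the first. They point out that neither is easy to validate. They also note that their estimates miss documents outside the vocabulary of the pools, and documents that the ranking pushes off the result list.

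In this paper we replace these requirements with one condition on the documents: each has a short phrase of its own, which the estimator need not know. Under this condition the corpus can be counted, whatever the ranking, at a cost far below that of crawling it. We then determine the optimal cost.

### 1.1 Why the choice of pool matters

A pool of English words says nothing about pages in Chinese. A pool with no such blind spot is the set of *all* strings of $\ell$ letters. Its size is known, it is easy to sample, and a string that occurs in just one document retrieves that document under any ranking.

This pool is extremely sparse, however. A random member occurs in the corpus with probability at most $L/\Delta$, so sampling it takes $\Omega(\Delta/L)$ queries to find anything. Extending phrases one letter at a time finds everything, but amounts to a crawl. Our aim is to beat both methods.

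### 1.2 Our methods and results

Fix an alphabet $\Sigma$ of $\sigma\ge2$ letters. A *document* is a set of strings, its sentences, of total length at most $L$. A *phrase* occurs in a document if it is a substring of one of its sentences. A *query of size $S$* is any Boolean condition on which of $S\ge1$ given phrases occur.

The engine returns, in full, the $\kappa\ge1$ highest-ranked matching documents, or all of them if fewer match. The ranking is unknown and may depend on the query, but repeating a query gives the same answer. The *cost* of an estimator is the total size of its queries.

Fix a length $\ell\le L$. A *signature* of a document is a phrase of length $\ell$ that occurs in no other document of the corpus $D$ but does occur in this one. A document is *visible* if it is the top result for some single phrase of length $\ell$. A document with a signature is visible under every ranking. Throughout, $N\le\sigma^\ell$ is an upper bound on $|D|$, and $\Delta=\sigma^\ell/N$.

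#### 1.2.1 Counting with many pools

Imagine $10^{12}$ pages, each carrying its own 24-digit serial number. A random 24-digit string is a serial number with probability $10^{-12}$. Instead, draw four pools of 1000 random six-digit strings, and ask for pages that contain a string from each pool. This query has size 4000, yet it covers all $10^{12}$ concatenations at once.

Two things can go wrong. First, the four pieces may occur in a page without being adjacent. A page accounts for at most $L^4$ such false matches, and we pay to discard them.

Second, the pools may be badly correlated. If all serial numbers begin with the same twelve digits, nearly every draw covers none of them and a rare draw covers very many. The remedy is to cut in different places. With pieces of 3, 3, 3 and 15 digits, the first three pools can be complete, and a typical draw covers about one serial number. We show that in every corpus, almost every visible document is served well by some way of cutting.

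THEOREM 1. *Let $1\le k\le\ell$ and $0<\epsilon\le1$. For every corpus of at most $N$ documents and every ranking, the number of visible documents can be estimated to within $\epsilon N$, with probability at least $2/3$, using*
$$L^{k+1}(\sigma\ell)^{O(k)}\epsilon^{-6}$$
*queries of size at most $3k^2\Delta^{1/k}$. Each query is a single phrase or an AND of $k$ ORs of phrases.*

For fixed $\sigma$ and $\epsilon$, taking $k=\max\{1,\lceil\sqrt{\log\Delta/\log L}\,\rceil\}$ gives cost $\exp O(\sqrt{\log L\log\Delta}+\log L)$. If every document has a signature, we also obtain relative error $\epsilon$ without being given $N$ (Corollary 7).

#### 1.2.2 The optimal cost

One might hope to avoid the factor $L^k$ by using negation, overlapping phrases, or the text of the returned documents. None of these improves the exponent.

THEOREM 2. *Fix $\sigma$ and $0<\epsilon<1/8$. Let $N\to\infty$ with $\kappa\le L$ and*
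$$\log\ell=o(\log L),\qquad \log L=o(\min\{\log N,\log\Delta\}).$$
*Consider estimating $|D|$ to within $\epsilon N$, with probability $2/3$, for all rankings and all corpora of at most $N$ documents in which every document has a signature.*

*(a) The least worst-case cost $W$ satisfies*
$$\log W=(1+o(1))\min\{\log N,\ 2\sqrt{\log L\log\Delta}\}.$$

*(b) If queries are limited to size $S$, where $\log L=o(\log S)$ and $\log S=o(\log\Delta)$, the least worst-case number $Q$ of queries satisfies*
$$\log Q=(1+o(1))\min\Big\{\log N,\ \frac{\log L\log\Delta}{\log S}\Big\}.$$

The lower bounds hold for adaptive, randomized estimators with arbitrary Boolean queries, even if the ranking is the same for all queries.

Part (a) also shows why signatures must be short. Once $\log\Delta\ge(\log N)^2/(4\log L)$, the cost is $N^{1-o(1)}$. So merely knowing that the documents are distinct leaves nothing much better than a crawl.

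### 1.3 Organization

Section 2 reviews earlier work. Section 3 builds the estimator and proves Theorem 1, and Section 4 applies it. Section 5 proves the lower bound. Section 6 derives Theorem 2 and lists its limitations, and Section 7 closes with an open question.

## 2. RELATED WORK

Bharat and Broder [5] and Lawrence and Giles [12] compared engines by measuring their overlap. To test whether an engine contains a page, [5] uses a short query intended to single that page out. Our signatures play a similar role, except that we must find them without having the page. Recent work on absolute crawl coverage [13] also uses overlaps, under an urn model.

Broder et al. [7] introduced the two ingredients from which we start: intersecting query pools, and truncating heavy queries to reduce variance. Bar-Yossef and Gurevich [2, 3] gave samplers and estimators that correct for unequal chances of retrieval. Our estimator is of Horvitz–Thompson type [11], and as in [3] we estimate an inverse probability by counting trials until a success. Dasgupta et al. [8] gave unbiased estimators for databases behind web forms. To our knowledge, none of these methods has a subpolynomial worst-case guarantee in our setting.

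Stockmeyer [15] and Ron and Tsur [14] studied counting a hidden set by testing subsets of the universe for emptiness. Very few tests suffice if arbitrary subsets are allowed, but written as ORs of phrases, those tests have size about $\Delta$. With interval tests, roughly $\min(N,\Delta)$ are needed [14]. Ron and Tsur propose the study of other natural families of tests.

The closest algorithmic work counts the edges of a $k$-partite hypergraph by testing products of vertex sets for emptiness. See Beame et al. [4], Dell, Lapinskas and Meeks [9], and Bhattacharya et al. [6]. Random products and their enumeration by halving come from this line of work. Once signatures are cut into $k$ equal pieces, [9] can be applied to obtain a version of Theorem 1 with $\sigma^\ell$ in place of $\Delta$. Those papers do not charge for the size of a test. Varying the cuts is what gives $\Delta$, and hence the bound that we prove optimal.

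Two proof devices are also borrowed. Lemma 3 is in the spirit of the uniform partitions of Alon et al. [1], and Lemma 10 adapts the leave-one-out argument of the sampling lemma [10].

## 3. BASIC METHODS

We first reduce the problem to counting a set of strings. We then choose the pools, control the variance, and define the estimator.

**Notation.** The *key* of a visible document is the lexicographically first phrase of length $\ell$ for which it is the top result. Let $X$ be the set of keys, so that $|X|\le N$ is the number of visible documents. We can test whether $x\in X$ with at most $L+1$ queries: submit $x$, and then submit every length-$\ell$ phrase of the top result.

Let $s=\Delta^{1/k}\ge1$. A *cut* $c$ is a sequence $0=i_0\le i_1\le\dots\le i_k=\ell$. It divides a string of length $\ell$ into $k$ blocks. Empty blocks are allowed, and the empty phrase occurs in every document. Put
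$$p_j=s\,\sigma^{-(i_j-i_{j-1})-1}. \tag{1}$$
The cut is *admissible* if $p_j\le1$ for all $j$. Let $C\le(\ell+1)^k$ be the number of admissible cuts. The cut into nearly equal blocks is admissible, since $s\le\sigma^{\ell/k}$.

Given an admissible cut, form pools $A_1,\dots,A_k$ by placing each string of length $i_j-i_{j-1}$ in $A_j$ independently with probability $p_j$. Thus $E|A_j|=s/\sigma$. The *box* $A$ consists of all concatenations $u_1\cdots u_k$ with $u_j\in A_j$. Whatever the cut, each string of length $\ell$ lies in $A$ with probability
$$p=\prod_jp_j=\frac1{\sigma^kN}. \tag{2}$$

### 3.1 Choosing the cut

LEMMA 3. *$X$ can be partitioned into classes $X_c$, indexed by the admissible cuts, with the following property. Among the keys of $X_c$ with given blocks $1,\dots,j-1$, block $j$ takes at most $1/p_j$ values.*

PROOF. Fix $x\in X$. Let $n_i$ be the number of keys that share its first $i$ letters, and let $f_i=\sigma^in_i/N$. Then
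$$f_0\le1,\qquad f_\ell=s^k,\qquad f_i\le\sigma f_{i-1}.$$
For $0<j<k$, let $i_j$ be the least $i$ with $f_i\ge s^j$, and assign $x$ to the resulting cut. We have $f_{i_j}\ge s^j$ for $1\le j\le k$, and $f_{i_j}\le\sigma s^j$ for $0\le j<k$. Hence
$$1\ \ge\ \frac{n_{i_j}}{n_{i_{j-1}}}\ =\ \sigma^{-(i_j-i_{j-1})}\frac{f_{i_j}}{f_{i_{j-1}}}\ \overset{(1)}{\ge}\ p_j .$$
So the cut is admissible. Moreover, each value of block $j$ that appears in $X_c$ after a given prefix accounts for at least a fraction $p_j$ of all keys with that prefix. There can be at most $1/p_j$ such values. □

The next lemma takes the place of an assumption that the pools are uncorrelated.

LEMMA 4. *If $Z\subseteq X_c$ and $A$ is drawn with cut $c$, then $E[|Z\cap A|^2]\le2^kp|Z|$.*

PROOF. Fix $x\in Z$ and $J\subseteq\{1,\dots,k\}$. Choosing blocks from left to right and using Lemma 3, at most $\prod_{j\in J}1/p_j$ keys of $X_c$ differ from $x$ in exactly the blocks of $J$. Given $x\in A$, each of them lies in $A$ with probability $\prod_{j\in J}p_j$. Summing over $J$ gives $E[|Z\cap A|\mid x\in A]\le2^k$. Multiply by $p$ and sum over $x$. □

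### 3.2 Variance reduction

We do not know the classes, and a box may be crowded with keys of other classes or with false matches. We therefore discard crowded boxes, and show that few keys suffer.

A *candidate* is a tuple $(u_1,\dots,u_k)\in A_1\times\dots\times A_k$ whose members all occur in a common document. Every key in $A$ gives a candidate. A product of subpools $A'_1\times\dots\times A'_k$ contains a candidate exactly when the query
$$\bigwedge_{j=1}^k\ \bigvee_{u\in A'_j}\ (u\text{ occurs})$$
has a result. So the candidates can be listed by depth-first search, halving one subpool at each step and abandoning products with no result. This search does not depend on the ranking.

Let $R=\lceil2^{k+7}C/\epsilon\rceil$. A *trial* draws a uniformly random admissible cut and its pools, lists the candidates, and tests which of them are keys. It *fails*, and stops at once, in any of these cases:

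1. Some pool has more than $2ks+1$ members.
2. There are more than $RL^k$ candidates.
3. There are more than $R$ keys in the box.

Otherwise it *succeeds* and has found $X\cap A$. Its queries have size at most $k(2ks+1)\le3k^2s$. The search has depth at most $k\lceil\log_2(2ks+1)\rceil$, so a trial makes at most $RL^{k+1}(\sigma\ell)^{O(1)}$ queries.

For $x\in X$, let $g(x)$ be the probability of success given that $x\in A$.

LEMMA 5. *All but at most $\epsilon N/4$ keys have $g(x)\ge1/(2C)$.*

PROOF. Fix an admissible cut $c$, and let $O$ be the event that condition 2 or 3 holds. A document contains at most $L$ distinct phrases of each length. So the expected number of candidates is at most $pNL^k$, and the expected number of keys in $A$ is at most $pN$. By Markov's inequality, $\Pr[O]\le2pN/R$.

Let $Z_c$ consist of those $x\in X_c$ with $\Pr[O\mid x\in A]>1/4$. By Cauchy–Schwarz and Lemma 4,
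$$\frac{p|Z_c|}4\ \le\ E\big[|Z_c\cap A|\,\mathbf 1_O\big]\ \le\ \Big(2^kp|Z_c|\cdot\frac{2pN}R\Big)^{1/2}.$$
Thus $|Z_c|\le2^{k+5}N/R\le\epsilon N/(4C)$.

Now take $x\in X_c\setminus Z_c$ and condition a trial on $x\in A$. By (2) the cut is still uniform, so it equals $c$ with probability $1/C$. In that case $O$ has probability at most $1/4$. Each pool has on average at most $s/2$ members besides the block of $x$, so by Markov's inequality and a union bound, condition 1 has probability at most $1/4$. Hence $g(x)\ge1/(2C)$. □

### 3.3 Basic estimator

For a known $x$ we can run a trial conditioned on $x\in A$: draw the cut and the pools as usual, and add the blocks of $x$ to the pools. Call this a trial *planted* at $x$.

Let $T=\lceil2C\ln(4/\epsilon)\rceil$. Run one ordinary trial, and set $Y=0$ if it fails. Otherwise, for each $x\in X\cap A$, run independent trials planted at $x$ until one succeeds or $T$ have been run. Let $t_x$ be the number run, and set
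$$Y=\frac1p\sum_{x\in X\cap A}t_x. \tag{3}$$
Write $a(x)=1-(1-g(x))^T$.

LEMMA 6. *We have $E[Y]=\sum_{x\in X}a(x)$, and $\sum_{x\in X}(1-a(x))\le\epsilon N/2$.*

PROOF. The key $x$ appears in (3) with probability $p\,g(x)$. Given that it does, $E[t_x]=\sum_{i=0}^{T-1}(1-g(x))^i$. Its contribution to $E[Y]$ is therefore $a(x)$. If $g(x)\ge1/(2C)$ then $1-a(x)\le\epsilon/4$, and by Lemma 5 there are at most $\epsilon N/4$ other keys. □

### 3.4 Sampling

PROOF OF THEOREM 1. By Lemma 6, $E[Y]$ is within $\epsilon N/2$ of $|X|$. Since $0\le Y\le RT/p$ and $E[Y]\le N$, equation (2) gives $\mathrm{var}[Y]\le RT\sigma^kN^2$. By Chebyshev's inequality, the average of $\lceil12RT\sigma^k/\epsilon^2\rceil$ independent copies is within $\epsilon N/2$ of $E[Y]$ with probability at least $2/3$.

Each copy runs at most $1+RT$ trials. The number of queries is therefore at most
$$R^3T^2\sigma^k\epsilon^{-2}L^{k+1}(\sigma\ell)^{O(1)}\ \le\ L^{k+1}(\sigma\ell)^{O(k)}\epsilon^{-6}.\qquad\square$$

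## 4. APPLICATIONS OF THE BASIC ESTIMATOR

### 4.1 Corpus size without a prior bound

COROLLARY 7. *Fix $\sigma$ and $0<\epsilon\le1$. Suppose $D$ is nonempty and every document has a signature. An estimator given only $\ell$ and $L$ can, with probability at least $2/3$, find $|D|$ to within a factor $1\pm\epsilon$ at cost*
$$\exp O\Big(\sqrt{\log L\cdot\log(\sigma^\ell/|D|)}+\log L\Big).$$

PROOF. Start from the valid bound $N=\sigma^\ell$. Apply Theorem 1 with error $\epsilon N/8$, choosing $k$ as in Section 1.2.1. If the estimate is at least $3N/8$, output it. Then $|D|\ge N/4$, so the relative error is at most $\epsilon$. Otherwise $|D|<N/2$, so halve $N$ and repeat.

There are $O(\ell)$ rounds. Taking the median of $O(\log\ell+1)$ runs in each makes all rounds correct with probability $2/3$. In that case $N\ge|D|$ throughout, which gives the cost bound. □

### 4.2 Size of slices of the corpus

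Let $\omega$ assign to each document a number in $[0,1]$ that can be computed from its text, such as the indicator of being written in Chinese. Multiply each $t_x$ in (3) by the value of $\omega$ on the document with key $x$. The same proof estimates the sum of $\omega$ over the visible documents to within $\epsilon N$, at the same cost.

### 4.3 Random documents

Suppose all documents are visible, $|D|\le N\le4|D|$, and $\epsilon\le1/4$. The last round of Corollary 7 supplies such an $N$. Compute one copy of $Y$, select each key $x$ in (3) with probability $t_x/(RT)$, and with the remaining probability start again.

A round selects $x$ with probability $p\,a(x)/(RT)$. By Lemma 6, the selected document is within total variation distance $2\epsilon$ of uniform, and the expected number of rounds is at most $8RT\sigma^k$.

## 5. A LOWER BOUND

We hide many documents at the bottom of the ranking. Each contains short near-copies of its own signature, arranged so that a small query cannot tell it from many other hidden documents. Such a query matches a large clump of them or none, and so it rarely matches any. One construction handles all query sizes, which is needed because an estimator may mix small and large queries.

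**Notation.** In this section and the next, logarithms are to base $\sigma$ unless marked otherwise. Put
$$h=\lceil\log N\rceil,\quad d=\ell-h,\quad b=2\lceil\log_2\ell\rceil+2,\quad r=\lfloor\log L-3\log\ell\rfloor-b.$$
Assume $d\ge1$, $r\ge2b$ and $N\ge8\ell$. Let $0<\eta\le1/8$, and let $w_0$ be an integer with
$$w_0\ge r/\eta^2,\qquad rd/w_0\le h-b-3. \tag{4}$$
The *scale* of a query of size $S$ is the least integer $w\ge w_0$ with $S\le\sigma^{(1-3\eta)w}$. Define
$$\gamma_w=(1-4\eta)\frac{rd}w-5r,\qquad B_w=\frac{\sigma^{\gamma_w}}{100\kappa\ell^2}.$$

THEOREM 8. *Consider corpora of at most $N$ documents, all with signatures, under rankings that do not depend on the query. Suppose that in every run, and for every $w\ge w_0$, an algorithm makes at most $B_w$ queries of scale at least $w$. Then it cannot distinguish $|D|\le N/4$ from $|D|\ge N/2$ with probability $2/3$.*

Since $B_w<1$ for $w\ge d/5$, such an algorithm uses only scales $w<d$.

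### 5.1 The documents

We need nested sets of evenly spread positions. Let $\psi$ be the van der Corput sequence: if $i=\sum_j\beta_j2^j$ in binary, then $\psi(i)=\sum_j\beta_j2^{-j-1}$. For $1\le t<\ell$, put
$$F_t=\{i\in[1,d]:\ \psi(i)<r/\max(t,w_0)\}.$$
Let $F_\ell=\emptyset$ and $F=F_1$. Then $F=F_1\supseteq F_2\supseteq\cdots\supseteq F_\ell$.

On an aligned block of $2^j$ integers, $\psi$ takes exactly one value in each of the $2^j$ equal parts of $[0,1)$. Every interval $I\subseteq[1,d]$ is a disjoint union of at most $b$ aligned blocks. Hence, for $t<\ell$,
$$\Big|\,|F_t\cap I|-\frac{r|I|}{\max(t,w_0)}\Big|\le b. \tag{5}$$

For $x\in\Sigma^\ell$, define a document $\mathrm{doc}(x)$ as follows. For each interval $I\subseteq[1,\ell]$, its sentences include all strings obtained from the substring $x_I$ by rewriting the positions of $F_{|I|}\cap I$ arbitrarily.

By (5), the total length is at most $\ell^3\sigma^{r+b}\le L$. The only sentence of length $\ell$ is $x$, so $x$ is a signature in any corpus of such documents. Since the sets $F_t$ are nested, we have the following description.

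> (∗) A phrase of length $t\in[1,\ell]$ occurs in $\mathrm{doc}(x)$ if and only if, on some interval of length $t$, it agrees with $x$ outside $F_t$.

Phrases of other lengths occur in all of these documents or in none, and we ignore them.

### 5.2 Queries match in clumps

LEMMA 9. *Fix a query of scale $w<d$, and let $y\in\Sigma^\ell$ be uniformly random. With probability at least $1-\sigma^{-rd/w}$, there is a set $G\subseteq F$ with $|G|\ge\gamma_w$ and the following property. If $x$ agrees with $y$ on $[1,d]\setminus F$, then changing $x$ on $G$ does not affect whether $\mathrm{doc}(x)$ matches the query.*

PROOF. A *window* is an interval of length $w$ in $[1,d]$. Call it *guessed* if some length-$w$ substring of a phrase of the query, placed on the window, agrees with $y$ outside $F$.

There are at most $\ell\sigma^{(1-3\eta)w}$ such substrings. By (4) and (5), a window has at most $\eta^2w+b$ positions in $F$. So a given window is guessed with probability at most
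$$\ell\,\sigma^{-3\eta w+\eta^2w+b}\ \le\ \sigma^{-\eta w}/\ell,$$
where we used $b+2\log\ell\le r\le\eta w$.

Disjoint windows are guessed independently. Let $z=\lceil rd/(\eta w^2)\rceil$. The probability that some $z$ disjoint windows are all guessed is at most
$$\ell^z(\sigma^{-\eta w}/\ell)^z\le\sigma^{-rd/w}.$$

Suppose this does not happen. A maximal disjoint family of guessed windows has at most $z-1$ members and meets every guessed window. So the guessed windows, together with the last window $[d-w+1,d]$, are covered by $z$ intervals of length at most $3w$. Let $G$ be the part of $F_w$ outside these intervals. Using $b\le r$ and $r/(\eta w)\le\eta$,
$$|G|\ \overset{(5)}{\ge}\ \frac{rd}w-b-z(3r+b)\ \ge\ \frac{rd}w-5r-\frac{4r}{\eta w}\cdot\frac{rd}w\ \ge\ \gamma_w .$$

Let $x$ and $x'$ agree with $y$ on $[1,d]\setminus F$ and differ only on $G$. Suppose a phrase of the query occurs in $\mathrm{doc}(x)$, through an interval $I$ as in (∗).

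- If $|I|\le w$, then $G\subseteq F_w\subseteq F_{|I|}$, so the phrase occurs in $\mathrm{doc}(x')$.
- If $|I|>w$, then $I\cap[1,d]$ either has length at least $w$ and is a union of guessed windows, or lies inside the last window. In both cases $I$ misses $G$, so again the phrase occurs in $\mathrm{doc}(x')$.

By symmetry, the two documents contain the same phrases of the query. □

### 5.3 Few documents can be seen past the background

Form a list of $\ell$ consecutive *batches*, each with $m=\lfloor N/(4\ell)\rfloor\ge N/(8\ell)$ independent uniform strings from $\Sigma^\ell$. The corpus $D_0$ consists of their documents, ranked by first appearance in the list. Thus $|D_0|\le N/4$.

Fix the coins of the algorithm and run it on $D_0$. A query of scale $w$ is *deep* if it matches fewer than $\kappa$ documents from batches $1,\dots,w$. Let $U_w$ be the set of all $x\in\Sigma^\ell$ such that $\mathrm{doc}(x)$ matches a deep query of scale $w$ in this run, but no deep query of smaller scale.

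LEMMA 10. *If $x\in\Sigma^\ell$ is uniform and independent of the list, then $\Pr[x\in U_w]\le2\kappa B_w/m$.*

PROOF. At most $\kappa B_w$ strings of $U_w$ appear in batches $1,\dots,w$. The probability that $x$ is one of them is at most $\kappa B_w/\sigma^\ell\le\kappa B_w/m$.

For the remaining case, insert $x$ at a uniformly random place in batch $w$, and run the algorithm on the new list with the same coins. Suppose that $x\in U_w$ and that $x$ was absent from batches $1,\dots,w$. Then the inserted entry is the first appearance of $x$.

The two runs receive the same answers until the new run returns $\mathrm{doc}(x)$. This happens at the latest at a deep query of scale $w$ that $\mathrm{doc}(x)$ matches. Consider the query at which it first happens. This query also belongs to the old run. It matches $\mathrm{doc}(x)$, and it matches fewer than $\kappa$ documents from batches $1,\dots,w-1$. If its scale were below $w$, it would be deep, contradicting $x\in U_w$. So its scale is at least $w$.

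Hence the inserted entry is the first appearance of a document returned, in the new run, by a query of scale at least $w$. The new list determines at most $\kappa B_w$ such entries. Its entries are independent and uniform, so given the new list, the place of insertion is uniform among $m+1$ choices. This case therefore has probability at most $\kappa B_w/(m+1)$. □

### 5.4 The hidden documents

PROOF OF THEOREM 8. By (4) and (5), $|F|\le h-3$, so $\sigma^{|F|}\le N/4$. Identify $\Sigma$ with the integers modulo $\sigma$. Let $H$ be the set of strings that are arbitrary on $F$, zero on $[1,d]\setminus F$, and whose last $h$ letters come from a fixed set of $\lceil N/(2\sigma^{|F|})\rceil$ strings. Then $N/2\le|H|\le3N/4$.

Draw $y\in\Sigma^\ell$ uniformly and independently of the list. Obtain $D_1$ by appending the strings of $y+H$, which we call *hidden*, to the end of the list. Then $N/2\le|D_1|\le N$.

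The runs on $D_0$ and $D_1$ can differ only if some query of the run on $D_0$ matches fewer than $\kappa$ documents of $D_0$ and also matches a hidden document. Such a query is deep.

So suppose some deep query matches a hidden document, and take one of least scale $w$. Either the conclusion of Lemma 9 fails for this query, or the query matches at least $\sigma^{\gamma_w}$ hidden documents. In the second case, the minimality of $w$ gives $|(y+H)\cap U_w|\ge\sigma^{\gamma_w}$.

The run on $D_0$ is independent of $y$. For a given $w$, Lemma 9 and a union bound show that the first case has probability at most
$$B_w\sigma^{-rd/w}\le\frac1{100\ell^2}.$$
For each $v\in H$, the string $y+v$ is uniform and independent of the list. By Lemma 10 and Markov's inequality, the second case has probability at most
$$\frac{3N}4\cdot\frac{2\kappa B_w}m\cdot\sigma^{-\gamma_w}\le\frac{12}{100\ell}.$$

There are at most $\ell$ scales, so the two runs differ with probability at most $0.13$. This holds for every choice of coins. An algorithm that is correct with probability $2/3$ on every corpus would give different outputs on $D_0$ and $D_1$ with probability at least $1/3$. □

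## 6. THE OPTIMAL COST

### 6.1 Results

PROOF OF THEOREM 2.

*Upper bounds.* At most $NL\ell$ nonempty phrases of length at most $\ell$ occur in the corpus. Extending them one letter at a time finds every signature, and hence every document, with $O(NL\ell)=N^{1+o(1)}$ queries of size one. This gives the term $\log N$ in both parts.

For (a), apply Theorem 1 with $k=\lceil\sqrt{\log\Delta/\log L}\,\rceil$. The logarithm of the cost is at most
$$(k+1)\log L+\frac{\log\Delta}k+O(k\log\ell)=(2+o(1))\sqrt{\log L\log\Delta}.$$
For (b), take $k=\lceil\log\Delta/\log(S/(3\ell^2))\rceil$. Then the queries have size at most $S$. Since $k=(1+o(1))\log\Delta/\log S$ tends to infinity, the logarithm of their number is at most $(1+o(1))\log L\log\Delta/\log S$.

*Lower bounds.* An estimate with error below $N/8$ distinguishes the two cases of Theorem 8. Under the hypotheses of Theorem 2, the assumptions of Section 5 hold for large $N$, and
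$$r\sim\log L,\qquad d\sim\log\Delta,\qquad h-b-3\sim\log N,$$
$$\log B_w=(1-4\eta)\,rd/w-O(r).$$
In each part we choose $\eta\to0$ and let $w_0$ be the least integer satisfying (4). Then $rd/w_0\sim\min\{\eta^2d,h\}$.

For (a), take $\eta=2(r/d)^{1/4}$. By Theorem 8, for some $w\ge w_0$, some run makes more than $B_w$ queries of scale at least $w$. If $w=w_0$, then
$$\log W\ge(1-o(1))\min\{4\sqrt{rd},\,h\}.$$
If $w>w_0$, each of these queries has size greater than $\sigma^{(1-3\eta)(w-1)}$, so
$$\log W\ \ge\ (1-4\eta)\Big(w+\frac{rd}w\Big)-O(r)\ \ge\ (2-o(1))\sqrt{rd}.$$

For (b), take $\eta=\sqrt{r/\log S}$. Every query has scale at most
$$w^*=\max\{w_0,\lceil\log S/(1-3\eta)\rceil\}\sim\max\{\log S,\ rd/h\}.$$
Since $B_w$ decreases with $w$, Theorem 8 gives $Q>B_{w^*}$. Hence $\log Q\ge(1-o(1))\min\{h,\ rd/\log S\}$. □

### 6.2 Discussion and caveats

1. Theorem 1 counts visible documents. A page assembled entirely from phrases found in higher-ranked pages is not counted.

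2. The cheapest estimator uses long queries, and this cannot be avoided. Keep the general hypotheses of Theorem 2 but suppose $S\le L^{O(1)}$. Take $\eta=1/8$ and the least $w_0\ge2\log S$ satisfying (4). All queries then have scale $w_0$, and Theorem 8 gives $Q\ge\min(N,\Delta)^{\Omega(1)}$. An engine that accepts only a few dozen phrases per query thus forces polynomial cost in the worst case.

3. The results are asymptotic, and we report no experiments. The constant 2 in the exponent requires $\log\ell=o(\log L)$. We have not optimized the dependence on $\epsilon$.

4. The lower bound uses artificial documents with many short sentences. It does not cover interfaces with proximity operators, wildcards or reliable hit counts.

## 7. CONCLUSIONS

If every document has a short phrase of its own, the absolute size of a corpus can be estimated without random documents, uncorrelated pools, or any knowledge of the ranking. The method intersects several random pools and varies the lengths of their phrases, which makes the needed bound on correlation provable. For signatures of logarithmic length and documents of length $N^{o(1)}$, its cost is $N^{o(1)}$. In the range of Theorem 2, no estimator achieves a smaller exponent than the better of this method and a crawl.

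It remains open to determine the exact polynomial exponent when the query size is bounded by a fixed power of the document length.

## 8. REFERENCES

[1] N. Alon, I. Newman, A. Shen, G. Tardos, and N. Vereshchagin. Partitioning multi-dimensional sets in a small number of "uniform" parts. *European Journal of Combinatorics*, 28(1), 2007.

[2] Z. Bar-Yossef and M. Gurevich. Random sampling from a search engine's index. In *Proc. 15th WWW*, pages 367–376, 2006.

[3] Z. Bar-Yossef and M. Gurevich. Efficient search engine measurements. *ACM Transactions on the Web*, 5(4), 2011.

[4] P. Beame, S. Har-Peled, S. Natarajan Ramamoorthy, C. Rashtchian, and M. Sinha. Edge estimation with independent set oracles. In *Proc. ITCS*, 2018.

[5] K. Bharat and A. Z. Broder. A technique for measuring the relative size and overlap of public web search engines. *Computer Networks*, 30(1-7):379–388, 1998.

[6] A. Bhattacharya, A. Bishnu, A. Ghosh, and G. Mishra. Faster counting and sampling algorithms using colorful decision oracle. In *Proc. STACS*, 2022.

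[7] A. Broder, M. Fontoura, V. Josifovski, R. Kumar, R. Motwani, S. Nabar, R. Panigrahy, A. Tomkins, and Y. Xu. Estimating corpus size via queries. In *Proc. 15th CIKM*, 2006.

[8] A. Dasgupta, X. Jin, B. Jewell, N. Zhang, and G. Das. Unbiased estimation of size and other aggregates over hidden web databases. In *Proc. SIGMOD*, 2010.

[9] H. Dell, J. Lapinskas, and K. Meeks. Approximately counting and sampling small witnesses using a colourful decision oracle. In *Proc. SODA*, 2020.

[10] B. Gärtner and E. Welzl. A simple sampling lemma: Analysis and applications in geometric optimization. *Discrete & Computational Geometry*, 25, 2001.

[11] D. G. Horvitz and D. J. Thompson. A generalization of sampling without replacement from a finite universe. *Journal of the American Statistical Association*, 47:663–685, 1952.

[12] S. Lawrence and C. L. Giles. Searching the world wide web. *Science*, 280(5360):98–100, 1998.

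[13] M. Paris, G. Paris, and F. Baumann. Estimating absolute web crawl coverage from longitudinal set intersections. arXiv:2603.15416, 2026.

[14] D. Ron and G. Tsur. The power of an example: Hidden set size approximation using group queries and conditional sampling. arXiv:1404.5568, 2014.

[15] L. Stockmeyer. On approximation algorithms for #P. *SIAM Journal on Computing*, 14(4):849–861, 1985.
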